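\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{model}{Model}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sco}{sc}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{The sample complexity of multi-reference alignment\\ under random diffeomorphisms}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
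\maketitle

\begin{abstract}
We determine, up to logarithmic factors in the exponent, how many noisy, randomly translated and randomly deformed copies of a signal on the line are needed to recover it. For Lipschitz signals and centered diffeomorphisms of unknown law, accuracy $\delta$ at noise level $\sigma\ge1$ takes $(\sigma/\delta)^{\widetilde\Theta(1/\delta)}$ samples. The upper bound is attained by a method of moments and holds for every signal. The lower bound persists when the law of the diffeomorphisms is known. In contrast with translations and dilations, no fixed number of moments can unbias the power spectrum or the wavelet invariants. For nonnegative signals and mass preserving deformations we give explicit unbiased invariants and find the order of the exponent at every noise level.

\medskip\noindent
Multi-reference alignment, diffeomorphisms, method of moments, sample complexity, curve registration
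\end{abstract}

\section{Introduction}

Multi-reference alignment (MRA) asks how to reconstruct a signal from many copies, each displaced at random and buried in noise. When the object is flexible, as many molecules in cryo-electron microscopy are, the copies are deformed as well. Hirn and Little \cite{HL} proposed to describe this by a random diffeomorphism. We study their model in the following form.

\begin{model}[Diffeomorphism MRA]\label{m:diff}
One observes
\[
y_j(x)=f\bigl(\zeta_j(x-t_j)\bigr)+\varepsilon_j(x),\qquad x\in[0,1],\quad 1\le j\le M .
\]
Write $\xi_j=t_j+\zeta_j^{-1}$, so that the clean signal is $f\circ\xi_j^{-1}$. For a fixed $\eta\in(0,\frac12]$ we assume:
\begin{itemize}
\item[(i)] The $\xi_j$ are independent copies of a random $\Cb^1$ diffeomorphism $\xi$ of $\R$, with $\|\xi'-1\|_\infty\le\eta$ and $\E\,\xi(u)=u$ for all $u$.
\item[(ii)] $f$ vanishes outside a compact interval $I$ such that $\xi(I)\subseteq[0,1]$.
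\item[(iii)] The $\varepsilon_j$ are white noises of known variance $\sigma^2$, independent of each other and of the $\xi_j$.
\item[(iv)] $f$ is $\frac12$-Lipschitz.
\end{itemize}
\end{model}

The law of $\xi$ is otherwise arbitrary and unknown. The translation may be large and may depend on the deformation. The condition $\E\,\xi=\id$ selects one parametrization of $f$ and is standard in curve registration \cite{CP}. A nonzero mean translation would only translate the target.

Without deformations the problem is well understood. Three moments determine a generic signal and its sample complexity is of order $\sigma^6$ \cite{BNR,PWBRS}. Two moments suffice for aperiodic shifts \cite{ABLPSS} and for centered shifts on the line \cite{ALSS}. For compact groups \cite{BBKNPW}, and for parametric latent variable models under a stability condition \cite{BBE}, the rate is $\sigma^{2k}$, where $k$ is the first order at which the moments identify the signal.

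Hirn and Little treated affine $\xi$, that is, dilations. They showed that wavelet invariants, which are quadratic in the data, can be unbiased to high order, and they asked for unbiasing procedures for more general diffeomorphisms. The bias due to uniformly distributed dilations was later removed completely from the power spectrum \cite{HL2} and from the bispectrum \cite{YLH}. General diffeomorphisms are the subject of curve registration. There, consistency has been proved when the noise is constant in $x$ \cite{SWKKM} or when each curve can be denoised separately \cite{CP}. Aligning and averaging is in general inconsistent \cite{DATP}. We know of no bound on the sample complexity of Model \ref{m:diff} at high noise, beyond the lower bounds inherited from pure translations.

This article shows that Model \ref{m:diff} has no finite identifying order, and finds what replaces it. About $1/\delta$ moments are necessary and sufficient to determine the signal to accuracy $\delta$. Thus the bias of general diffeomorphisms can be removed for every Lipschitz signal, with no knowledge of their law, but the exponent of $\sigma$ must grow with the resolution.

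The main work is the upper bound. We register the \emph{clean} signal by a randomized algorithm whose output probabilities are polynomials of low degree, so that the law of the output is a function of the moments. Building polynomials from algorithms is a technique from quantum query complexity \cite{BBCMW,BNRW}, and our basic measurement is the amplitude estimation of \cite{BHMT}. Our landmarks are a local variant of the $h$-extrema of \cite{NP}. The lower bounds use moment matching, as in \cite{CL,BNR,WY}.

\subsection{Notation}

The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a dependence is stated. We write $\osc_J G=\sup_JG-\inf_JG$, omitting $J$ when $J=\R$, and
\[
\dist(F,G)=\inf_t\|F-G(\cdot-t)\|_\infty .
\]
The moments of order $r$ of a random function $G$ are the numbers $\E[G(x_1)\cdots G(x_r)]$. The class $\Lc$ consists of the $1$-Lipschitz functions that vanish on $(-\infty,0]$ and are constant on $[1,\infty)$. The Wasserstein distance is $W_1$.

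\section{MRA models and sample complexity}

Section \ref{s:models} adds a mass preserving model and puts both models in one form. Section \ref{s:results} states the results.

\subsection{MRA data models}\label{s:models}

The dilations in \cite{HL} are normalized in $\Lb^1$. The next model uses this normalization, and for affine $\xi$ it is the noisy dilation model of that paper.

\begin{model}[Mass preserving diffeomorphism MRA]\label{m:mass}
Assume (i)--(iii) of Model \ref{m:diff} and $\|f\|_\infty\le\frac12$. One observes
\[
y_j(x)=\zeta_j'(x-t_j)\,f\bigl(\zeta_j(x-t_j)\bigr)+\varepsilon_j(x),\qquad x\in[0,1],\quad 1\le j\le M .
\]
\end{model}

The \emph{profile} of the signal is $F=f$ in Model \ref{m:diff} and $F(x)=\int_{-\infty}^xf$ in Model \ref{m:mass}. Put $G=F\circ\xi^{-1}$. The clean signal is $G$ in the first model and $G'$ in the second. Taking expectations in (ii) gives $I\subseteq[0,1]$, so $F,G\in\Lc$. A profile and a law of $\xi$ that satisfy the assumptions form an \emph{admissible pair}, and the moments of the pair are those of $G$.

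\begin{definition}
The sample complexity $M^*(\delta,\sigma)$ is the least $M\ge1$ for which some estimator $\widetilde F$ satisfies $\dist(\widetilde F,F)\le\delta$ with probability at least $3/4$ under every admissible pair.
\end{definition}

\subsection{Main results}\label{s:results}

\begin{theorem}\label{t:main}
Assume Model \ref{m:diff} or Model \ref{m:mass}. There is $c=c(\eta)>0$ such that for all $\sigma\ge1$ and $0<\delta\le c$,
\[
\left(\frac\sigma\delta\right)^{c/\delta}\ \le\ M^*(\delta,\sigma)\ \le\ \left(\frac\sigma\delta\right)^{C\log^6(1/\delta)/\delta}.
\]
If the estimator is told the law of $\xi$, it still needs $(\sigma/\delta)^{c/(\delta\log(1/\delta))}$ samples in the worst case.
\end{theorem}

For fixed $\sigma\ge1$ the minimax error is therefore $1/\log M$, up to powers of $\log\log M$. When the law is unknown, the obstruction is present at every smooth signal.

\begin{theorem}\label{t:every}
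In either model, let $s\ge1$ be an integer and let $F_0\in\Cb^s(\R)$ be a nonzero profile with $\|F_0'\|_\infty<\frac12$. There is $c=c(F_0,s,\eta)>0$ such that the following hold for every $k\ge s$.
\begin{itemize}
\item[(i)] There are admissible pairs $(F_0,\xi_0)$ and $(F_1,\xi_1)$ whose moments agree through order $k$, with
\[
\dist(F_0,F_1)\ge ck^{-s},\qquad\|F_1-F_0\|_{\Cb^s}\le\eta,\qquad\|\xi_i-\id\|_{\Cb^s}\le\eta .
\]
\item[(ii)] There are two admissible pairs, one with profile $F_0$, whose moments agree through order $k$ and whose signals have different power spectra.
\end{itemize}
\end{theorem}

For the wavelets of \cite[Theorem 2.4]{HL}, the wavelet invariants determine the power spectrum. Part (ii) thus shows that these invariants cannot be recovered from moments of any bounded order, however small $\eta$ is.

For nonnegative signals we can remove the logarithmic gap, allow any noise level, and track the size of the motion. Let $M_+^*(\delta,\sigma,a)$ be the sample complexity of Model \ref{m:mass} under the restrictions $f\ge0$ and $|\xi(u)-u|\le a$ on $I$, for the loss $\int_0^1|\widetilde F-F|$. Between signals of equal mass this loss is $W_1$. The choice $a=1$ places no restriction on $\xi$.

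\begin{theorem}\label{t:pos}
There is $c=c(\eta)>0$ such that for all $\sigma>0$, $0<a\le1$ and $0<\delta\le ca$,
\[
c\left(1+\frac{\sigma^2}{a\delta}\right)^{ca/\delta}\ \le\ M^*_+(\delta,\sigma,a)\ \le\ \delta^{-C}\left(1+\frac{\sigma^2}{a\delta}\right)^{Ca/\delta}.
\]
\end{theorem}

\section{Unbiasing for diffeomorphism MRA}\label{s:upper}

This section proves the upper bound in Theorem \ref{t:main}. Let $\gamma>0$ be sufficiently small, and set
\[
L=\lceil\log_2(1/\gamma)\rceil,\qquad N=\lceil\gamma^{-4}\rceil,\qquad k=\lceil C_0L^5/\gamma\rceil,
\]
where $C_0$ is a large absolute constant. For $G\in\Lc$ let $\overline G_i$ be its average over $[\frac{i-1}N,\frac iN]$, so that $\overline G_0=0$. Define
\[
z(G)=\bigl(N(\overline G_i-\overline G_{i-1})\bigr)_{i=1}^N\in[-1,1]^N .
\]

\begin{proposition}\label{p:stable}
If two admissible pairs satisfy
\begin{equation}\label{e:close}
\bigl|\E\,z(G_0)^\alpha-\E\,z(G_1)^\alpha\bigr|\le\gamma(12N)^{-k}\quad\text{for all multi-indices with }|\alpha|\le k,
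\end{equation}
then $\|F_0-F_1\|_\infty\le32L\gamma$.
\end{proposition}

Uniform closeness of $G_0$ and $G_1$ would not give this. An oscillation of amplitude and period $\delta$, under an envelope of unit width, changes by only $O(\delta^2)$ when it is shifted by a period. To detect such shifts we count the peaks of $G$ exactly. Section \ref{s:land} defines peaks that can be recognized locally, and Section \ref{s:proc} counts them with polynomials.

\subsection{Landmarks}\label{s:land}

Let $G$ be Lipschitz and constant on each side of $[0,1]$. For a compact interval $J$ put
\[
p(G;J)=\max_{x_1\le x_2\le x_3\text{ in }J}\ \min\{G(x_2)-G(x_1),\,G(x_2)-G(x_3)\}.
\]
This is the height of the highest peak in $J$, and $p(-G;J)$ is the depth of the deepest valley.

\begin{definition}
The \emph{score} of $J$ at height $\tau>0$ is
\[
\sco_\tau(G;J)=\min\{p(G;J)-\tau,\ \tau-p(-G;J)\}.
\]
If it is positive, $J$ is \emph{clean}, and the leftmost maximizer of $G$ on $J$ is its \emph{summit}. The score of a summit $x$ is $\sup_{J\ni x}\sco_\tau(G;J)$. Given a threshold $\theta>0$ and an interval $J$ of score greater than $\theta$, the \emph{rank} $\rk_\tau(G;J)$ is the number of summits of score greater than $\theta$ that lie at or to the left of the summit of $J$.
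\end{definition}

Scores and ranks are unchanged when $(G,J)$ is replaced by $(G\circ\xi^{-1},\xi(J))$, and summits are moved by $\xi$. Moreover
\begin{equation}\label{e:lip}
|\sco_\tau(G;J)-\sco_\tau(H;J)|\le\osc_J(G-H).
\end{equation}
The next two lemmas are proved in Appendix \ref{a:land}.

\begin{lemma}\label{l:summit}
Let $J,J'$ be clean for $G$ at height $\tau$, with summits $x,x'$.
\begin{itemize}
\item[(i)] On each side of $x$, the interval $J$ has a point where $G\le G(x)-p(G;J)$.
\item[(ii)] If $x\ne x'$ then $x'\notin J$. Hence $x<x'$ implies $\min J<\min J'$.
\item[(iii)] $x=x'$ if and only if $J\cap J'$ is clean. In that case the score of $J\cap J'$ is at least the smaller of the scores of $J$ and $J'$.
\item[(iv)] There are finitely many summits, all in $(0,1)$. If $G\in\Lc$ there are at most $1/\tau$.
\end{itemize}
\end{lemma}

We use the heights $\mathcal T=\{20l\gamma:1\le l\le L\}$.

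\begin{lemma}\label{l:exist}
If $G\in\Lc$ and $p(G;J)\ge(20L+10)\gamma$, then $\sco_\tau(G;J')\ge10\gamma$ for some $\tau\in\mathcal T$ and some $J'\subseteq J$.
\end{lemma}

\subsection{Polynomial procedures}\label{s:proc}

\begin{definition}
A \emph{procedure of degree $k$} is a finite family $(P_o)$ of polynomials of degree at most $k$ that are nonnegative on $[-1,1]^N$ and sum to one. Run on $G\in\Lc$, it outputs $o$ with probability $P_o(z(G))$.
\end{definition}

Procedures can be run in succession, each chosen according to the earlier outputs. The probability of a branch is a product. The result is therefore a procedure whose degree is at most the largest sum of degrees along a branch. The following lemma is proved in Appendix \ref{a:proc}.

\begin{lemma}\label{l:reg}
Given two admissible pairs, there are a threshold $\theta\in[4\gamma,5\gamma]$, a procedure of degree $k$, and a notion of successful run with these properties. A run on any realization of $G_0$ or $G_1$ succeeds with probability at least $1-\gamma$. If successful runs on $G_0$ and $G_1$ have the same output, then:
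\begin{itemize}
\item[(i)] $\osc(G_0-G_1)\le2\gamma$;
\item[(ii)] $\rk_\tau(G_0;J)=\rk_\tau(G_1;J)$ whenever $\tau\in\mathcal T$ and both scores of $J$ exceed $\theta$.
\end{itemize}
\end{lemma}

This procedure serves only in the analysis. It is never applied to data.

\subsection{Moments determine the signal}

\begin{proof}[Proof of Proposition \ref{p:stable}]
Draw $\xi_i$ and run the procedure of Lemma \ref{l:reg} on $G_i$, for $i=0,1$. The probability of any set of outputs is $\E P(z(G_i))$, where $P$ has degree at most $k$ and $0\le P\le1$ on the cube. Expand $P$ in products of Chebyshev polynomials. There are at most $(2N)^k$ products, each has a coefficient of size at most $2^k$, and the monomial coefficients of each have absolute sum at most $3^k$. So the coefficients of $P$ have absolute sum at most $(12N)^k$.

By \eqref{e:close}, the two output laws are within $\gamma$ in total variation. Couple the experiments so that the event $\mathcal E$, that both runs succeed and have the same output, has probability at least $1-3\gamma$.

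For an outcome in $\mathcal E$ put $\Xi=\xi_1^{-1}\circ\xi_0$. The function $F_0-F_1\circ\Xi=(G_0-G_1)\circ\xi_0$ has oscillation at most $2\gamma$ and vanishes somewhere, so
\begin{equation}\label{e:match}
\|F_0-F_1\circ\Xi\|_\infty\le2\gamma .
\end{equation}
If $\tau\in\mathcal T$ and $\sco_\tau(F_1;J)\ge10\gamma$, then \eqref{e:lip} and Lemma \ref{l:reg}(ii), applied to $\xi_1(J)$, give
\begin{equation}\label{e:rank}
\sco_\tau(F_0;\Xi^{-1}J)\ge8\gamma>\theta,\qquad\rk_\tau(F_0;\Xi^{-1}J)=\rk_\tau(F_1;J).
\end{equation}

Fix $u\in[0,1]$. The variable $X=\xi_1(u+24\gamma)-\xi_0(u)$ has mean $24\gamma$. Each $\xi_i$ is $\frac32$-Lipschitz and sends some point of $[0,1]$ into $[0,1]$, so it maps $[-1,2]$ into $[-3,4]$. Thus $|X|\le7$ and $\E[X\mathbf 1_{\mathcal E}]\ge24\gamma-21\gamma>0$. Some outcome in $\mathcal E$ has $X>0$, and its map $\Xi_-$ satisfies $\Xi_-(u)<u+24\gamma$. In the same way, some outcome in $\mathcal E$ has a map $\Xi_+$ with $\Xi_+(u)>u-24\gamma$.

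Suppose that $F_1(u)-F_0(u)\ge(20L+12)\gamma$. By \eqref{e:match},
\[
F_1(u)-F_1(\Xi_\pm(u))\ge(20L+10)\gamma>24\gamma .
\]
Since $F_1$ is $1$-Lipschitz, this forces $\Xi_-(u)<u<\Xi_+(u)$. These three points form a peak of $F_1$. Lemma \ref{l:exist} provides $\tau\in\mathcal T$ and $J\subseteq[\Xi_-(u),\Xi_+(u)]$ with $\sco_\tau(F_1;J)\ge10\gamma$. By \eqref{e:rank}, the intervals
\[
\Xi_+^{-1}J\subseteq(-\infty,u]\qquad\text{and}\qquad\Xi_-^{-1}J\subseteq[u,\infty)
\]
have score greater than $\theta$ for $F_0$, and they have the same rank. But their summits are interior points by Lemma \ref{l:summit}(i). They are therefore distinct, and the ranks differ. This contradiction shows that $F_1(u)-F_0(u)\le32L\gamma$. Exchanging the two pairs completes the proof.
\end{proof}

\subsection{Additive noise unbiasing}

\begin{proof}[Proof of the upper bound in Theorem \ref{t:main}]
Choose $\gamma=c\delta/\log(1/\delta)$ so that $32L\gamma\le\delta$. Then $k\le C\log^6(1/\delta)/\delta$. Apply the linear map $z$ to $y_j$ in Model \ref{m:diff}, and to $x\mapsto\int_0^xy_j$ in Model \ref{m:mass}. This gives $Z_j=z(G_j)+V_j$, where $V_j$ is a centered Gaussian vector of known covariance whose coordinates have variance at most $C\sigma^2N^3$.

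Let $V'$ be an independent copy of $V_j$ and define
\[
\widetilde m_\alpha=\frac1M\sum_{j=1}^M\E_{V'}\bigl[(Z_j+\mathrm iV')^\alpha\bigr],\qquad|\alpha|\le k .
\]
The law of $V_j+\mathrm iV'$ is invariant under multiplication by unit complex numbers, so its nonconstant monomials have mean zero. Hence $\widetilde m_\alpha$ is unbiased for $\E\,z(G)^\alpha$. By the inequalities of Jensen and H\"older, its variance is at most $(C\sigma^2N^3k)^k/M$.

Put $\beta=\gamma(12N)^{-k}/3$. By Chebyshev's inequality and a union bound, $M\ge(\sigma/\delta)^{Ck}$ samples make every $\widetilde m_\alpha$ accurate to $\beta$ with probability at least $3/4$. The moment vectors of admissible pairs form a bounded set in a finite dimensional space. Fix finitely many pairs whose moment vectors form a $\beta$-net of it in the maximum norm. Let $\widetilde F$ be the profile of the one closest to $(\widetilde m_\alpha)$. Its moments are within $3\beta$ of the true ones, so Proposition \ref{p:stable} gives $\|\widetilde F-F\|_\infty\le\delta$.
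\end{proof}

\section{Limits of unbiasing}\label{s:lower}

We now construct different signals with equal moments. Section \ref{s:unknown} uses two laws for $\xi$, and Section \ref{s:known} uses a single law. The following standard lemma, proved in Appendix \ref{a:lower}, turns these constructions into lower bounds.

\begin{lemma}\label{l:test}
Let $\sigma\ge1$, and suppose the moments of two admissible pairs agree through order $k$. A test that is correct with probability at least $3/4$ under each pair needs $M\ge\frac14\sigma^{k+1}\sqrt{(k+1)!}$ samples.
\end{lemma}

\subsection{Unknown deformation law}\label{s:unknown}

Where a profile is monotone, a small vertical shift is also a reparametrization. The reparametrizations of a profile therefore include a line segment, along which moments are easy to match.

\begin{proposition}\label{p:pair}
Let $s,F_0$ be as in Theorem \ref{t:every}, and let $c,C$ depend on $F_0,s,\eta$. For every integer $n>s$ and every $h>0$ with $nh\le c$, there are admissible pairs $(F_0,\xi_0)$ and $(F_1,\xi_1)$, with $F_1$ a reparametrization of $F_0$, such that:
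\begin{itemize}
\item[(i)] $\|F_1-F_0\|_{\Cb^s}\le\eta$, $\|\xi_i-\id\|_{\Cb^s}\le\eta$ and $\|\xi_i-\id\|_\infty\le Cnh$.
\item[(ii)] $\|F_1-F_0\|_1\ge ch^s$ and $\dist(F_0,F_1)\ge ch^s$.
\item[(iii)] The moments agree through order $n-1$. For every $\sigma>0$, the two laws of one observation are within $(Ch\sqrt n/\sigma)^n$ in total variation.
\item[(iv)] If $s=1$, $n$ is fixed and $h$ is small enough, then $\|F_1'\|_2>\|F_0'\|_2$.
\end{itemize}
\end{proposition}

\begin{proof}
Changing the sign of $F_0$ if necessary, choose a compact interval $U\subset(0,1)$ on which $F_0'>0$. Let $V=F_0(U)$ and $q=(F_0|_U)^{-1}$. If $Q$ is $\Cb^s$-close to $q$ and equals $q$ near the ends of $V$, let $[Q]$ be the function equal to $Q^{-1}$ on $U$ and to $F_0$ elsewhere.

Suppose such a $Q$ is random, with finitely many values and mean $\overline Q$. Let $\xi=Q\circ\overline Q^{-1}$ on $U$ and $\xi=\id$ elsewhere. Then $\E\,\xi=\id$ and $[\overline Q]\circ\xi^{-1}=[Q]$. Composition and inversion are continuous in $\Cb^s$. Hence there is $\eta'>0$ such that, if always $\|Q-q\|_{\Cb^s}\le\eta'$, then $([\overline Q],\xi)$ is admissible and satisfies the $\Cb^s$ bounds in (i).

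Fix an interval $V_0$ and smooth functions $\chi,\phi$ supported in the interior of $V$, with $\chi=1$ near $V_0$ and $\phi=1$ near the support of $\chi$. For $0\le m\le n$ define
\[
w(v)=\kappa h^s\chi(v)\sin(\pi v/h),\qquad Q_m=(q+w)\circ(\id+mh\phi)^{-1}.
\]
For small enough constants $\kappa$ and $c$ we have $\|Q_m-q\|_{\Cb^s}\le\eta'$ and $\|Q_m-q\|_\infty\le Cnh$. With $B=[q+w]$ and $\Phi=\mathbf 1_U\cdot(\phi\circ B)$,
\begin{equation}\label{e:segment}
[Q_m]=B+mh\,\Phi .
\end{equation}

Let $\pi_0$ and $\pi_1$ be the binomial law $\mathrm{Bin}(n,\frac12)$ conditioned to be even and odd, respectively. Put $Q_*=2q-\sum_m\pi_0(m)Q_m$. To define pair $i$, take $Q=Q_*$ with probability $\frac12$, and otherwise take $Q=Q_m$ with $m\sim\pi_i$. The mean of $Q$ is $q$ for $i=0$ and $q+e$ for $i=1$, where
\[
e=-2^{-n}\sum_{m=0}^n(-1)^m\binom nmQ_m .
\]
So the profiles are $F_0$ and $F_1=[q+e]$, and (i) holds.

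On $V_0$ we have $Q_m(v)=q(v-mh)+(-1)^m\kappa h^s\sin(\pi v/h)$. Let $\nabla_h$ be the backward difference. As $n>s$, we have $2^{-n}|\nabla_h^nq|\le\sup|\nabla_h^{s+1}q|$, which is $o(h^s)$ because $q^{(s)}$ is uniformly continuous. After decreasing $c$,
\begin{equation}\label{e:sine}
|e(v)+\kappa h^s\sin(\pi v/h)|\le\kappa h^s/4,\qquad v\in V_0 .
\end{equation}
Computing the area between the two graphs in both directions gives $\|F_1-F_0\|_1=\|e\|_1\ge ch^s$.

It follows that $D(t)=\|F_1-F_0(\cdot-t)\|_\infty\ge ch^s-|t|$. Evaluating at a point outside $U$ where $F_0'\neq0$ gives $D(t)\ge c|t|$ for $|t|\le t_0$, where $t_0>0$ is fixed. For $|t|\ge t_0$ the quantity $\|F_0-F_0(\cdot-t)\|_\infty$ is bounded below, while $\|F_1-F_0\|_\infty\le Cnh$ is small. These three bounds prove (ii).

The laws $\pi_0,\pi_1$ agree on polynomials of degree less than $n$, so \eqref{e:segment} gives the equality of moments. Given that $Q$ is one of the $Q_m$, the inner product of the observation with $\Phi$ (with $\Phi'$ in Model \ref{m:mass}) is sufficient for $m$. After normalization it has law $\mathcal N(mb,1)$ with $b\le Ch/\sigma$. If $\varphi$ is the standard normal density, the total variation distance is at most
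\[
\|\nabla_b^n\varphi\|_1\le b^n\|\varphi^{(n)}\|_1\le b^n\sqrt{n!}.
\]
This proves (iii). Finally,
\[
\|F_1'\|_2^2-\|F_0'\|_2^2=\int_V\Bigl(\frac1{q'+e'}-\frac1{q'}\Bigr)=-\int_V\frac{e'}{q'^2}+\int_V\frac{e'^2}{q'^2(q'+e')}.
\]
Let $s=1$, fix $n$ and let $h\to0$. Since $e'$ is bounded and $e\to0$ uniformly, $e'\to0$ weakly, and the first integral on the right tends to zero. By \eqref{e:sine}, $\int|e'|\ge c$, so the second is bounded below. This proves (iv).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:every} and of the first lower bound in Theorem \ref{t:main}]
For part (i) take $n=k+1$ and $h=c/n$. Part (ii) follows from Proposition \ref{p:pair}(iv), since in both models the power spectrum of $f$ determines $\|F'\|_2$.

For Theorem \ref{t:main}, fix a smooth $F_0$ and use part (i) with $s=1$ and $k=\lfloor c/(3\delta)\rfloor$. Then $\dist(F_0,F_1)>2\delta$, so an estimator of accuracy $\delta$ yields a test. Lemma \ref{l:test} gives the bound, with a smaller $c$.
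\end{proof}

\subsection{Known deformation law}\label{s:known}

The next lemma, proved in Appendix \ref{a:lower}, says that a random deformation can hide the height of the bump $b(x)=\max(1-x^2,0)$.

\begin{lemma}\label{l:bump}
Fix $0<\kappa\le c$ and $k\ge1$. For each $H$ with $|H-1|\le\kappa^3/(2k+1)^2$ there is a random $\Cb^1$ diffeomorphism $\omega$ of $[-2,2]$, equal to the identity near the endpoints and with $\|\omega'-1\|_\infty\le C\kappa$, such that the moments of $H\,b\circ\omega$ through order $k$ do not depend on $H$.
\end{lemma}

\begin{remark}
Thus finitely many moments do not even determine $\max f$, which is independent of the parametrization. The failure of bounded order moments is not caused by the centering convention.
\end{remark}

\begin{proposition}\label{p:known}
Let $c$ depend on $\eta$, and let $0<\rho\le c$. In either model there are two admissible pairs $(F_+,\xi)$ and $(F_-,\xi)$, with the same law of $\xi$, such that $\dist(F_+,F_-)\ge c\rho$ and the moments agree through order $c/(\rho\log(1/\rho))$.
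\end{proposition}

\begin{proof}
We first work on the whole line, divided into cells $[4j-2,4j+2]$. Define
\[
A(y)=\frac{\rho}{1+\rho^2y^2},\qquad\psi(v)=\sum_{j\in\Z}(-1)^jA(j)\,b(v-4j).
\]
Let $\kappa\le\frac14$ be a small constant depending on $\eta$, and set
\[
n=\lfloor\kappa/\rho\rfloor,\quad D=\lceil C\log n\rceil,\quad k=\lfloor(n-1)/D\rfloor,\quad R_j=(j^2+\rho^{-2})^{1/2},\quad\kappa_j=n/R_j\le\kappa .
\]
The poles of $A$ are at distance $R_j$ from $j$, and $|A|\le4A(j)$ on the disc of radius $R_j/2$ about $j$. Let $P_j$ be the Taylor polynomial of degree $D$ of $m\mapsto A(j+m)$ at zero. For $0\le m\le n$, Cauchy's estimate gives $|A(j+m)-P_j(m)|\le8A(j)(2\kappa_j)^{D+1}$, and $A(j+m)\ge A(j)/2$. If the constant in $D$ is large, it follows that
\[
A(j+m)=H_{j,m}P_j(m),\qquad|H_{j,m}-1|\le32(2\kappa_j)^{D+1}\le\frac{\kappa_j^3}{(2k+1)^2}.
\]

Draw $m\sim\mathrm{Bin}(n,\frac12)$. Given $m$, draw independent $\omega_j$ from Lemma \ref{l:bump} with parameters $\kappa_j,k,H_{j,m}$. On cell $j$ define $\Omega(v)=4(j+m)+\omega_j(v-4j)$. Then $\Omega$ is a $\Cb^1$ diffeomorphism of $\R$, and on cell $j$
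\[
\psi(\Omega(v))=(-1)^{j+m}P_j(m)\cdot H_{j,m}\,b\bigl(\omega_j(v-4j)\bigr).
\]
Given $m$, a moment of order $r\le k$ of $\psi\circ\Omega$ factors over the cells. By Lemma \ref{l:bump} it equals $(-1)^{mr}$ times a polynomial in $m$ of degree at most $Dr<n$. For odd $r$ its binomial average vanishes. Hence $\psi\circ\Omega$ and $-\psi\circ\Omega$ have the same moments through order $k$.

Now map $\R$ onto $(0,\frac12)$ by $\Gamma(v)=\frac14+\frac1{2\pi}\arctan(\rho v/4)$, for which $\Gamma'(v)=A(v/4)/(8\pi)$. For a small absolute constant $c_1$, the function $g=c_1\psi\circ\Gamma^{-1}$, extended by zero, is $\frac14$-Lipschitz, and $\|g\|_\infty=c_1\rho$. Extend $\zeta=\Gamma\circ\Omega\circ\Gamma^{-1}$ by the identity. For $v$ in cell $j$,
\[
\zeta'(\Gamma(v))=\Omega'(v)\,\frac{A(\Omega(v)/4)}{A(v/4)}=1+O(\kappa_j).
\]
Since $\kappa_j\to0$ as $|j|\to\infty$, the map $\zeta$ is a $\Cb^1$ diffeomorphism of $\R$.

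It remains to center it. Put $\mu=\E\,\zeta^{-1}$, a $\Cb^1$ diffeomorphism with $\mu'=1+O(\kappa)$, and $\xi=\zeta^{-1}\circ\mu^{-1}$. Then $\E\,\xi=\id$, and $\|\xi'-1\|_\infty\le\eta$ for small $\kappa$. Let $\Lambda$ be the tent on $[\frac12,1]$ with slopes $\pm\frac12$, and set
\[
F_\pm=\Lambda\pm g\circ\mu^{-1},\qquad\text{so that}\qquad F_\pm\circ\xi^{-1}=\Lambda\pm g\circ\zeta .
\]
Both pairs are admissible, and their moments agree through order $k$. The norm $\|F_+-F_-(\cdot-t)\|_\infty$ is at least $2c_1\rho-|t|$. Evaluating at $\frac34$ shows that it is also at least $\min(|t|/2,\frac1{16})$. Hence $\dist(F_+,F_-)\ge c\rho$.
\end{proof}

Taking $\rho$ to be a large multiple of $\delta$ and applying Lemma \ref{l:test} completes the proof of Theorem \ref{t:main}.

\section{Unbiasing for nonnegative signals}\label{s:pos}

In Model \ref{m:mass} there is a family of statistics that deformations do not bias at all. Let $Y_j(x)=\int_0^xy_j$. For a polynomial $P$ define
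\[
P^{[v]}=\sum_{r\ge0}\frac{(-v/2)^r}{r!}P^{(2r)},
\]
so that $\E P^{[v]}(x+\sqrt v\,Z)=P(x)$ for a standard normal $Z$.

\begin{proposition}\label{p:exact}
Assume Model \ref{m:mass}. For every polynomial $P$ and every admissible pair,
\[
\E\int_0^1P^{[\sigma^2x]}\bigl(Y_j(x)\bigr)\,dx=\E\int_0^1P(G(x))\,dx=\int_0^1P(F(x))\,dx .
\]
\end{proposition}

\begin{proof}
Given $\xi_j$, the variable $Y_j(x)$ has law $\mathcal N(G_j(x),\sigma^2x)$, which gives the first equality. Integration by parts and the substitution $x=\xi(u)$ give
\[
\int_0^1P(G(x))\,dx=P(F(1))-\int_I\xi(u)\,P'(F(u))f(u)\,du .
\]
This is affine in $\xi$, so its mean is its value at $\xi=\id$.
\end{proof}

The functional is translation invariant when $P(0)=P(F(1))$. For $f\ge0$ it is an affine combination of the L-moments of \cite{Hos}, and the identity reflects the fact that a Wasserstein barycenter on the line averages quantile functions \cite{BGKL}. It reduces the problem to scalar deconvolution. The next lemma follows the denoised method of moments of \cite{WY} and is proved in Appendix \ref{a:dec}.

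\begin{lemma}\label{l:dec}
Let $0<\delta\le a/2\le\frac12$. Let $\nu$ be a probability measure on an unknown subinterval of $[0,1]$ of length $a$, and let $\sigma_0\le\sigma$ be known. From $\delta^{-C}(1+\sigma^2/(a\delta))^{Ca/\delta}$ samples of $\nu*\mathcal N(0,\sigma_0^2)$ one can form a probability measure $\widetilde\nu$ with $\E W_1(\widetilde\nu,\nu)\le\delta$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t:pos}]
Let $\nu_x$ be the law of $G(x)$ and $\nu=\int_0^1\nu_x\,dx$. By Proposition \ref{p:exact}, $\nu$ is the image under $F$ of Lebesgue measure on $[0,1]$. As $F$ is nondecreasing, it is the quantile function of $\nu$.

Since $F(x-a)\le G(x)\le F(x+a)$, each $\nu_x$ lives on an interval of length $a$. Also $W_1(\nu_x,\nu_{x'})\le|x-x'|$. On a uniform grid of mesh at most $\delta/8$, estimate each $\nu_x$ from the $Y_j(x)$ by Lemma \ref{l:dec}, with accuracy $\delta/8$. The average $\widetilde\nu$ of these estimates has $\E W_1(\widetilde\nu,\nu)\le\delta/4$. Its quantile function $\widetilde F$ satisfies $\int_0^1|\widetilde F-F|=W_1(\widetilde\nu,\nu)$, and Markov's inequality gives the upper bound.

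For the lower bound write $\lambda=\sigma^2/(a\delta)$. Apply Proposition \ref{p:pair} with $s=1$ to a fixed nondecreasing $F_0$, taking
\[
h=C_1\delta,\qquad n=\lfloor c_1(a/\delta)\min(1,\lambda)\rfloor .
\]
Suppose $n\ge2$. Choose $C_1$ so that $\|F_1-F_0\|_1>2\delta$. Then choose $c_1$ so small that the proposition applies, the displacement is at most $a$, and the total variation bound is at most $(4\max(1,\lambda))^{-n/2}$. Any test then needs $M\ge\frac12(4\max(1,\lambda))^{n/2}$. The claim follows because $\min(1,\lambda)\log(4\max(1,\lambda))\ge\log(1+\lambda)$.

If $n<2$ and $c\le c_1/2$, then $\lambda<1$ and $a\lambda/\delta<2/c_1$. The claimed bound is then at most one for small $c$.
\end{proof}

\section{Conclusion}

General random diffeomorphisms can be removed at any noise level without knowing their law. The price is a moment order inversely proportional to the accuracy, up to logarithms, and in the worst case knowledge of the law does not lower it. A sample complexity with a fixed exponent of $\sigma$ therefore requires further structure in the deformations or the signal.

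Several questions remain. The exponents in Theorem \ref{t:main} differ by logarithmic factors, and the estimator of Section \ref{s:upper} relies on an exhaustive search. For $\Cb^s$ profiles, Theorem \ref{t:every} shows that order $\delta^{-1/s}$ is necessary, and we have not shown that it is sufficient when $s>1$. In higher dimensions many diffeomorphisms leave a signal fixed, so one must first decide which representative is to be estimated.

\appendix

\section{Supporting results: landmarks}\label{a:land}

\begin{proof}[Proof of Lemma \ref{l:summit}]
(i) Let $x_1\le x_2\le x_3$ attain $p(G;J)$. If $x>x_3$, the points $x_2,x_3,x$ show that $p(-G;J)\ge p(G;J)$, which is impossible for a clean interval. Likewise $x\ge x_1$. Since $G(x)\ge G(x_2)$, the points $x_1$ and $x_3$ are as required.

(ii) Suppose $x'\in J$ and $x'\ne x$, so that $G(x')\le G(x)$. If $x\in J'$, both points maximize $G$ on both intervals, and they cannot both be leftmost. So $x\notin J'$. By (i), some point between $x'$ and $x$ has $G<G(x')-\tau$. This gives $p(-G;J)>\tau$, a contradiction. By symmetry $x\notin J'$ whenever $x\neq x'$, so $x<x'$ implies $\min J\le x<\min J'$.

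(iii) If $x=x'$, apply (i) to both intervals and keep the nearer point on each side. This shows $p(G;J\cap J')\ge\min\{p(G;J),p(G;J')\}$, and the valley depth does not increase on a subinterval. Conversely, if $J\cap J'$ is clean, its summit lies in $J$ and in $J'$. By (ii) it equals both $x$ and $x'$.

(iv) By (i), summits lie in $(0,1)$. By (i) and (ii), $G$ rises by more than $\tau$ somewhere between any summit and the next, and also between $0$ and any summit. Both claims follow from the Lipschitz property.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:exist}]
Start with $J_L=J\cap[0,1]$. Suppose $l\ge1$ and $J_l$ contains a peak of height at least $(20l+10)\gamma$, with middle point $x$. Let $J'\subseteq J_l$ be bounded by the nearest points on either side of $x$ where $G=G(x)-(20l+10)\gamma$. Both endpoints minimize $G$ on $J'$.

If $p(-G;J')\le(20l-10)\gamma$, then $J'$ has score at least $10\gamma$ at height $20l\gamma$, and we stop. Otherwise cut $J'$ at the bottom of a deeper valley. Because the endpoints are minimizers, each part contains a peak of height at least $(20l-10)\gamma$. Let $J_{l-1}$ be the shorter part.

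If we never stop, then $|J_0|\le2^{-L}\le\gamma$ and $p(G;J_0)\ge10\gamma$. This is impossible for a $1$-Lipschitz function.
\end{proof}

\section{Supporting results: polynomial procedures}\label{a:proc}

Lemma \ref{l:scalar} measures one linear form, and Lemma \ref{l:window} reconstructs $G$ on a window at a cost proportional to its length. We then prove Lemma \ref{l:reg}.

\begin{lemma}\label{l:scalar}
Let $\ell$ be a linear form with $|\ell|\le R$ on the cube, and let $\rho>0$ and $0<\beta<\frac12$. Some procedure of degree at most $C(R/\rho)\log(1/\beta)$ outputs a number within $\rho$ of $\ell(z)$ with probability at least $1-\beta$.
\end{lemma}

\begin{proof}
If $R\le\rho$, output zero. Otherwise let $n=\lceil CR/\rho\rceil$, and put
\[
K(t)=n^{-2}\Bigl|\sum_{m=0}^{n-1}e^{\mathrm imt}\Bigr|^2,\qquad t_o=2\pi o/n,\quad0\le o<n .
\]
Then $\sum_oK(t-t_o)=1$, and $K(t)\le\pi^2/(nt)^2$ for $|t|\le\pi$. Write $\ell(z)=R\cos t$, and output $R\cos t_o$ with probability $\frac12K(t-t_o)+\frac12K(-t-t_o)$. This is an even trigonometric polynomial, hence a polynomial in $\ell(z)$ of degree less than $n$. The error exceeds $\rho$ with probability at most $2\sum_{m\ge0}\pi^2(n\rho/R+2\pi m)^{-2}\le\frac14$. Take the median of $C\log(1/\beta)$ repetitions.
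\end{proof}

\begin{lemma}\label{l:window}
Let $W\subseteq[0,1]$ be an interval and $\rho\ge8/N$. Some procedure of degree at most $CL^3|W|/\rho$ outputs a continuous piecewise linear $H$ such that, for every $G\in\Lc$, $\osc_W(H-G)\le\rho$ with probability at least $1-N^{-2}$.
\end{lemma}

\begin{proof}
If $|W|\le\rho$, output zero. Otherwise let $[i_0/N,i_1/N]$ be the smallest grid interval containing $W$. Its length is at most $2|W|$. For each dyadic block $B\subseteq\{i_0+1,\dots,i_1\}$, estimate $N^{-1}\sum_{i\in B}z_i$ by Lemma \ref{l:scalar}, with accuracy $\rho/(CL)$ and failure probability $N^{-4}$.

There are at most $2N$ blocks, of $O(L)$ sizes. For each size, the ranges $R=|B|/N$ sum to at most $2|W|$. This gives the degree and the failure probability. Each $\overline G_i-\overline G_{i_0}$ is a sum over $O(L)$ blocks, so it is known to within $\rho/4$. Interpolate these estimates at the points $i/N$. On $W$, the result is within $\rho/4+2/N\le\rho/2$ of $G-\overline G_{i_0}$.
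\end{proof}

\begin{proof}[Proof of Lemma \ref{l:reg}]
\emph{The threshold.} List the summits $u$ of $F_0$ and of $F_1$ at all heights in $\mathcal T$. The list has at most $L/\gamma$ entries. Let $S(u)$ be the score of $u$, and let $w(u)=\min(1,u^+-u^-)$. Here $u^\pm$ are the neighboring summits of the same profile at the same height, taken to be $\pm\infty$ if absent. For one profile and one height the weights sum to at most $4$, so $\sum_uw(u)\le8L$.

Remove from $[4\gamma,5\gamma]$ the points within $\gamma^3$ of some $S(u)$. A set of measure at least $\gamma/2$ remains, and over it each function $\theta\mapsto1/|S(u)-\theta|$ has integral at most $CL$. So we can choose $\theta$ such that the margins $m(u)=|S(u)-\theta|$ satisfy
\begin{equation}\label{e:margin}
m(u)\ge\gamma^3,\qquad\sum_u\frac{w(u)}{m(u)}\le\frac{CL^2}\gamma .
\end{equation}

\emph{The procedure.} First call Lemma \ref{l:window} with $W=[0,1]$ and $\rho=\gamma$. Extend the result $\widetilde G$ to $\R$ by constants. For each $\tau\in\mathcal T$, call $J$ a \emph{candidate} if $\sco_\tau(\widetilde G;J)>2\gamma$. Group the candidates into classes by their summit for $\widetilde G$, and order the classes by these summits. For a class $\Cc$, let $W_\Cc$ be the part of the union of its members that lies in $[0,1]$, and put
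\[
S_\Cc(H)=\sup_{J\in\Cc}\sco_\tau(H;J\cap[0,1]).
\]
For $\rho=\gamma,\gamma/2,\gamma/4,\dots$, call Lemma \ref{l:window} on $W_\Cc$, until its output $H$ satisfies $|S_\Cc(H)-\theta|>\rho$. Mark the class if $S_\Cc(H)>\theta$. The final output is $\widetilde G$ together with all the marks.

The procedure aborts if a call would have $\rho<8/N$ or would raise the total degree above $k$. It is thus a finite procedure of degree $k$. A run is successful if every call meets its accuracy bound.

\emph{Correctness.} Consider a successful run on $G=F_i\circ\xi_i^{-1}$, and fix $\tau$. By \eqref{e:lip}, every candidate has score greater than $\gamma$ for $G$. We apply Lemma \ref{l:summit}(iii) in both directions. If two candidates are in one class, their intersection has score greater than $2\gamma$ for $\widetilde G$, so it is clean for $G$, and they share their summit for $G$. If they share their summit for $G$, their intersection has score greater than $\gamma$ for $G$, so it is clean for $\widetilde G$, and they are in one class.

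Hence the classes correspond injectively to summits $x_\Cc$ of $G$. By Lemma \ref{l:summit}(ii), the correspondence preserves order. Write $x_\Cc=\xi_i(u)$, where $u$ is a summit of $F_i$ with the same score.

Every interval of score greater than $3\gamma$ for $G$ is a candidate. So every summit of score greater than $3\gamma$ is some $x_\Cc$. Also $S_\Cc(G)\le S(u)$, with equality if $S(u)>3\gamma$. Therefore $S_\Cc(G)-\theta$ has the sign of $S(u)-\theta$ and has absolute value at least $m(u)$.

Since $|S_\Cc(H)-S_\Cc(G)|\le\rho$, the loop ends as soon as $\rho<m(u)/2$, if not earlier. It marks $\Cc$ exactly when $S(u)>\theta$. Thus the marked classes correspond to all the summits of score greater than $\theta$. If $\sco_\tau(G;J)>\theta$, then $\rk_\tau(G;J)$ is the number of marked classes up to the class of $J$, which depends only on $J$ and the output. Together with $\osc(\widetilde G-G)\le\gamma$, this proves (i) and (ii), provided the run does not abort.

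\emph{Cost.} The loop for $\Cc$ uses only $\rho\ge\min(\gamma,m(u)/4)\ge8/N$. By Lemma \ref{l:summit}(ii), $W_\Cc$ lies between the summits of $G$ adjacent to $x_\Cc$, so $|W_\Cc|\le\frac32w(u)$. By Lemma \ref{l:window} and \eqref{e:margin}, the total degree is at most
\[
\frac{CL^3}\gamma+CL^3\sum_uw(u)\Bigl(\frac1\gamma+\frac1{m(u)}\Bigr)\le\frac{CL^5}\gamma\le k
\]
when $C_0$ is large. So as long as all calls have been accurate, the run does not abort and makes at most $CL^2/\gamma\le N$ calls. A union bound over the first inaccurate call shows that the run fails with probability at most $N\cdot N^{-2}\le\gamma$.
\end{proof}

\section{Supporting results: lower bounds}\label{a:lower}

\begin{proof}[Proof of Lemma \ref{l:test}]
Let $g_i$ be the clean signal, so that $\|g_i\|_{\Lb^2[0,1]}\le1$. Let $\mathcal D_i$ be the density of one observation with respect to pure noise. Under pure noise, $\E[\mathcal D_i\mathcal D_j]=\E\exp(\langle g_i,\widetilde g_j\rangle/\sigma^2)$, where $\widetilde g_j$ is an independent copy of $g_j$. Expanding the exponential gives
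\[
\E(\mathcal D_0-\mathcal D_1)^2=\sum_{r>k}\frac{\|\E g_0^{\otimes r}-\E g_1^{\otimes r}\|^2}{\sigma^{2r}r!}\le\frac8{\sigma^{2k+2}(k+1)!}.
\]
The total variation distance for $M$ observations is thus at most $2M\sigma^{-k-1}/\sqrt{(k+1)!}$. The test requires it to be at least $\frac12$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:bump}]
Let $n=2k+1$, $h=\kappa/n$ and $w(x)=\kappa h^2\cos(2\pi x/h)$. Fix a smooth $\chi$ supported in $(-1,1)$ with $\chi=1$ on $[-\frac12,\frac12]$. For $|t|\le\kappa$ put
\[
B_t(x)=b(x)+\chi(x)\bigl(2tx-t^2+w(x)\bigr).
\]
On $[-1,1]$ this is within $C\kappa$ of $b$ in $\Cb^2$. So it is strictly concave there, and has its maximum $H_t$ at a point $x_t=O(\kappa)$. On $[-\frac12,\frac12]$ it equals $1-(x-t)^2+w(x)$, which is concave on all of $\R$. Hence
\[
H_t=1+\max_{x\in\R}\bigl(w(x)-(x-t)^2\bigr).
\]
This is continuous and $h$-periodic in $t$. It equals $1+\kappa h^2$ at $t=0$ and $1-\kappa h^2$ at $t=h/2$, since in both cases $x=t$ is the critical point. Given $H$, we can therefore choose $\alpha$ with $H_t=H$ for all $t\in h(\Z+\alpha)$.

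On $[-1,1]$ define $\omega_t(x)=\operatorname{sgn}(x-x_t)\sqrt{1-B_t(x)/H_t}$. It fixes $\pm1$, and it is smooth because the maximum is nondegenerate. We have
\[
|B_t'(x)|=2|x-x_t|(1+O(\kappa)),\qquad H_t-B_t(x)=(x-x_t)^2(1+O(\kappa)),
\]
so $\omega_t'=1+O(\kappa)$. Extend $\omega_t$ to $[-2,2]$ with the same bound, making it the identity near $\pm2$. Then $B_t=H_t\,b\circ\omega_t$.

Let $\beta$ be the density of a sum of $n$ independent uniform variables on $[-\frac12,\frac12]$. Its Fourier transform has zeros of order $n$ on $2\pi\Z\setminus\{0\}$. By Poisson summation,
\[
\sum_{l\in\Z}P(l+\alpha)\beta(l+\alpha)=\int P\beta\qquad\text{whenever }\deg P<n .
\]
Give $t=h(l+\alpha)$ the probability $\beta(l+\alpha)$. Then $|t|\le\kappa$, and the moments of $t$ through order $2k$ do not depend on $\alpha$. Since $B_t$ is quadratic in $t$, the map $\omega=\omega_t$ is as required.
\end{proof}

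\section{Supporting results: deconvolution}\label{a:dec}

\begin{proof}[Proof of Lemma \ref{l:dec}]
Let $\mu$ be the mean of half of the $M$ samples. Except with probability $C\sigma^2/(Ma^2)$, the support of $\nu$ is within $3a/2$ of $\mu$. On this event the map $v\mapsto(v-\mu)/(3a)$ carries it into $[-\frac12,\frac12]$, and the noise variance becomes $b^2\le\sigma^2/a^2$.

Let $k=\lceil Ca/\delta\rceil$, and let $T_l$ be the Chebyshev polynomials. For $l\le k$, estimate the mean of $T_l$ by averaging $T_l^{[b^2]}$ over the other half of the rescaled samples. We have $|T_l(z)|\le e^{Cl|\operatorname{Im}z|}$ for $|z|\le\frac34$. Cauchy's estimate on a circle of radius $r/(4k)$ gives $|T_l^{(r)}(v)|\le(Ck)^r$ for $|v|\le\frac12$ and $1\le r\le k$. By the orthogonality of Hermite polynomials and the inequality $k^r/r!\le\binom{2k}r$ for $r\le k$,
\[
\E\,T_l^{[b^2]}(v+bZ)^2=\sum_{r\le k}\frac{b^{2r}T_l^{(r)}(v)^2}{r!}\le(1+Ckb^2)^{2k}\le\Bigl(1+\frac{\sigma^2}{a\delta}\Bigr)^{Ca/\delta}=:\mathcal V .
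\]

Choose a probability measure on $[-1,1]$ whose first $k$ Chebyshev moments are closest in $\ell^1$ to the estimates. By Jackson's theorem, a $1$-Lipschitz function on $[-1,1]$ that vanishes at zero is within $C/k$ of a polynomial of degree $k$. That polynomial is bounded by $C$, and so are its Chebyshev coefficients. By Kantorovich duality, the expected $W_1$ error is at most $C/k+Ck\sqrt{\mathcal V/M}$.

Undo the rescaling and project onto $[0,1]$. The resulting measure satisfies
\[
\E W_1(\widetilde\nu,\nu)\le\frac{Ca}k+Cak\sqrt{\frac{\mathcal V}M}+\frac{C\sigma^2}{Ma^2},
\]
which is at most $\delta$ when $M\ge\delta^{-C}\mathcal V$.
\end{proof}

\end{document}
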